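# Tensor products of wavelet bases and the limits of univariate criteria in spaces of dominating mixed smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sickel and Ullrich proved that a wavelet basis which characterizes $H^r_p(\mathbb R)$ or $B^r_{p,p}(\mathbb R)$ yields, by tensor products, a characterization of the corresponding space of dominating mixed smoothness. We show that this principle fails for Lizorkin-Triebel spaces, and we locate the failure exactly. We construct one band-limited orthonormal wavelet which characterizes all $F^r_{p,q}(\mathbb R)$ with $r\in\mathbb R$ and $1<p,q<\infty$. For these $p,q$ and $d\ge2$, its tensor product system is an unconditional basis of $S^{\bar r}_{p,q}F(\mathbb R^d)$ if and only if $2p/(p+1)<q<2p$. No orthonormal wavelet with the same univariate properties has a smaller range. If the wavelet must also characterize all $B^r_{1,1}(\mathbb R)$, the exact range becomes $3p/(2p+1)<q<3p$. We also find the range belonging to $B^r_{\sigma,\sigma}(\mathbb R)$, $0<\sigma<1$. For Besov spaces, in contrast, the principle holds for every orthonormal wavelet and all $0<p,q<\infty$.

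*Key words:* Tensor products, wavelet bases, Lizorkin-Triebel spaces, Besov spaces, dominating mixed smoothness, vector-valued inequalities.

*MSC:* 42C40, 46E35, 42A45, 46B15.

## 1 Introduction

This paper is concerned with the passage from wavelet characterizations on $\mathbb R$ to characterizations of spaces of dominating mixed smoothness. For $H^r_p=F^r_{p,2}$ and $B^r_{p,p}=F^r_{p,p}$ the passage needs no additional hypothesis, by Sickel and Ullrich [15, Cor. 2.6]. For general $p,q$ there are sufficient conditions in terms of smoothness, decay and moments, see Vybiral [17] and Rauhut and Ullrich [10]. We ask what follows from the univariate characterizations alone.

Suppose that an orthonormal wavelet characterizes all $F^r_{p,q}(\mathbb R)$ with $1<p,q<\infty$. Our main result says that, among these $p,q$, a characterization of $S^{\bar r}_{p,q}F(\mathbb R^d)$, $d\geq 2$, is guaranteed precisely if
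$$q<2p\quad\text{and}\quad q'<2p'.$$
If the wavelet also characterizes all $B^r_{1,1}(\mathbb R)$, the condition becomes
$$q<3p\quad\text{and}\quad q'<3p'.$$
In each case a single wavelet fails for all remaining $p,q$, including the limiting cases. Its tensor products then do not even form an unconditional basis. No such examples exist for Besov spaces with $0<p,q<\infty$.

The examples are obtained by changing the phase of the Fourier transform of Meyer's wavelet. The first threshold comes from a convolution operator built from independent random variables. The second comes from the interaction of many wavelet levels. Definitions of the spaces and some standard tools are collected in Appendix A.

**Notation**

We write $1/p+1/p'=1$ and $j_+=\max(j,0)$. Bars indicate vectors, as in $\bar r=(r_1,\dots,r_d)$. A sequence is called finite if its support is finite. The symbols $\lesssim$ and $\asymp$ denote inequalities and equivalences up to constants. For $j\in\mathbb Z$ the operator $E_j$ averages over dyadic intervals of length $2^{-j}$. By $\mathcal M$ we denote the uncentered maximal operator with respect to intervals, or to axis-parallel rectangles if $d>1$.

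## 2 Main results

We first make the notion of a characterization precise. Then we treat Besov spaces, Lizorkin-Triebel spaces and a consequence for convolution operators.

### 2.1 Wavelets and sequence spaces

Let $\nabla=\{-1,0,1,\dots\}\times\mathbb Z$. A *wavelet basis* $\Psi=(\psi_\lambda)_{\lambda\in\nabla}$ is an orthonormal basis of $L_2(\mathbb R)$ of the form
$$\psi_{-1,k}=\varphi(\cdot-k),\qquad \psi_{j,k}=2^{j/2}\psi(2^j\cdot-k),\quad j\ge0 .$$
No smoothness or decay is assumed. The system $\Psi^{\otimes d}$ consists of the functions $\psi_{\bar j,\bar k}=\psi_{j_1,k_1}\otimes\dots\otimes\psi_{j_d,k_d}$. Let $\mathcal X_{j,k}$ be the $L_2$-normalized characteristic function of $2^{-j_+}[k,k+1)$, and let $\mathcal X_{\bar j,\bar k}$ be the corresponding tensor product.

**Definition 2.1** Let $0<p,q<\infty$ and $\bar r\in\mathbb R^d$.

(i) With a sequence $a$ on $\nabla^d$ we associate the step functions $g_{\bar j}=2^{\bar j\cdot\bar r}\sum_{\bar k}a_{\bar j,\bar k}\mathcal X_{\bar j,\bar k}$. The spaces $s^{\bar r}_{p,q}b$ and $s^{\bar r}_{p,q}f$ are given by the quasi-norms
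$$\|a|s^{\bar r}_{p,q}b\|=\|(g_{\bar j})|\ell_q(L_p)\|,\qquad \|a|s^{\bar r}_{p,q}f\|=\|(g_{\bar j})|L_p(\ell_q)\| .$$
For $d=1$ we write $b^r_{p,q}$ and $f^r_{p,q}$.

(ii) The system $\Psi^{\otimes d}$ *characterizes* $S^{\bar r}_{p,q}F(\mathbb R^d)$ if the map $a\mapsto\sum a_{\bar j,\bar k}\psi_{\bar j,\bar k}$ extends from finite sequences to an isomorphism of $s^{\bar r}_{p,q}f$ onto this space, and the inverse is given on $\mathcal S(\mathbb R^d)$ by $f\mapsto(\langle f,\psi_{\bar j,\bar k}\rangle)$. The definition for Besov spaces is the same, with $s^{\bar r}_{p,q}b$.

A system which characterizes a space is an unconditional basis of it.

### 2.2 Besov spaces

**Theorem 2.2 (Tensor product wavelets in Besov spaces)** *Let $0<p,q<\infty$ and $\bar r\in\mathbb R^d$. If a wavelet basis $\Psi$ characterizes $B^{r_i}_{p,q}(\mathbb R)$ for $i=1,\dots,d$, then $\Psi^{\otimes d}$ characterizes $S^{\bar r}_{p,q}B(\mathbb R^d)$.*

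**Remark** For $p=q$ see [15, Cor. 2.6(ii)], which applies to more general bases. Our proof replaces tensor norms by invariance under integer translations. The use of distant translates goes back to Hörmander [6].

### 2.3 Lizorkin-Triebel spaces

For $0<\sigma\le1$ we define subsets of $(1,\infty)^2$ by
$$\mathcal D_*=\Big\{(p,q):\frac{2p}{p+1}<q<2p\Big\},$$
$$\mathcal D_\sigma=\Big\{(p,q):\Big|\frac1q-\frac12\Big|<\Big(\frac1\sigma-\frac12\Big)\Big(1-\Big|\frac1p-\frac1q\Big|\Big)\Big\}.$$
These sets contain the lines $q=2$ and $q=p$, and they are invariant under $(p,q)\mapsto(p',q')$. Moreover,
$$\mathcal D_*\subset\mathcal D_1=\Big\{(p,q):\frac{3p}{2p+1}<q<3p\Big\}\subset\mathcal D_\sigma .$$

**Theorem 2.3 (The threshold $q=2p$)**

(i) *Let the wavelet basis $\Psi$ characterize $F^{r_i}_{t,2}(\mathbb R)$ and $F^{r_i}_{t,t}(\mathbb R)$ for all $1<t<\infty$ and $i=1,\dots,d$. Then $\Psi^{\otimes d}$ characterizes $S^{\bar r}_{p,q}F(\mathbb R^d)$ for all $(p,q)\in\mathcal D_*$.*

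(ii) *There is a real-valued, band-limited wavelet basis $\Psi$ with the following properties. It characterizes $F^r_{p,q}(\mathbb R)$ and $B^r_{p,q}(\mathbb R)$ for all $r\in\mathbb R$ and $1<p,q<\infty$. For every $d\ge2$, $\bar r\in\mathbb R^d$ and $(p,q)\in(1,\infty)^2\setminus\mathcal D_*$, the system $\Psi^{\otimes d}$ is not an unconditional basis of $S^{\bar r}_{p,q}F(\mathbb R^d)$.*

Univariate information outside the reflexive range enlarges the region.

**Theorem 2.4 (The threshold $q=3p$ and its quasi-Banach counterparts)** *Let $0<\sigma\le1$.*

(i) *Let the wavelet basis $\Psi$ characterize $B^r_{\sigma,\sigma}(\mathbb R)$ and $F^r_{p,q}(\mathbb R)$ for all $r\in\mathbb R$ and $1<p,q<\infty$. Then $\Psi^{\otimes d}$ characterizes $S^{\bar r}_{p,q}F(\mathbb R^d)$ for all $\bar r\in\mathbb R^d$ and $(p,q)\in\mathcal D_\sigma$.*

(ii) *There is a real-valued, band-limited wavelet basis $\Psi$ with $\psi\in L_\sigma(\mathbb R)$ which satisfies the assumptions of* (i) *and has the following property. For every $d\ge2$, $\bar r\in\mathbb R^d$ and $(p,q)\in(1,\infty)^2\setminus\mathcal D_\sigma$, the system $\Psi^{\otimes d}$ is not an unconditional basis of $S^{\bar r}_{p,q}F(\mathbb R^d)$.*

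**Remark** (a) Theorem 2.3(i) amounts to interpolation between the two cases treated in [15]. Part (ii) shows that this cannot be improved, even if all univariate spaces with $1<p,q<\infty$ are characterized.

(b) The sets $\mathcal D_\sigma$ exhaust $(1,\infty)^2$ as $\sigma\to0$, but each of them is a proper subset.

(c) The examples share their scaling function and the modulus of their Fourier transform with Meyer's wavelet. We do not claim that compactly supported examples exist.

(d) Christ and Seeger [3] showed that $L_p(\ell_q)$-inequalities for dilates of one kernel impose conditions depending on $q$. Yao [18] used shifts of dyadic blocks to construct an operator which is bounded on all Besov spaces but on no $F^r_{p,q}$ with $p\ne q$. Shifts which separate the levels also enter the proof of Theorem 2.4(ii). The obstructions in [3,18] are already visible in the one-parameter spaces. Our operators must be bounded on all $F^r_{p,q}(\mathbb R)$, $1<p,q<\infty$, and fail only after tensorization.

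### 2.4 Vector-valued extensions of convolution operators

**Corollary 2.5** *There is a convolution operator on $\mathbb Z$ which is unitary on $\ell_2$ and bounded on $\ell_t$ for all $1<t<\infty$, and whose extension to $\ell_p(\mathbb Z,\ell_q)$, $1<p,q<\infty$, is bounded if and only if $(p,q)\in\mathcal D_*$.*

**Remark** Boundedness in $\mathcal D_*$ is the classical consequence of the Marcinkiewicz-Zygmund theorem and interpolation. For extension theorems we refer to Rubio de Francia and Torrea [12]. We know of no earlier example showing that this range is exact for convolution operators.

## 3 Proofs

### 3.1 From wavelets to matrices

A matrix $V$ is called *bounded* on a sequence space $X$ if $\|Va|X\|\le C\|a|X\|$ for all finite $a$. All matrices below are also bounded on $\ell_2$. The truncations of $a\in X\cap\ell_2$ converge in both spaces, so the continuous extensions of $V$ to $X$ and to $\ell_2$ agree on $X\cap\ell_2$. In particular, such estimates can be composed.

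Let $\Psi_\circ=(\psi^\circ_\lambda)$ be Meyer's basis [9], with real-valued, band-limited generators $\varphi^\circ,\psi^\circ\in\mathcal S(\mathbb R)$. With a wavelet basis $\Psi$ we associate the unitary matrix
$$U=(\langle\psi_\mu,\psi^\circ_\lambda\rangle)_{\lambda,\mu\in\nabla}.$$
The space $f^r_{p,q}(\ell_v)$ consists of all $a=(a_{\lambda,\nu})$ with $(\|a_{\lambda,\cdot}|\ell_v\|)_\lambda\in f^r_{p,q}$. The space $b^r_{p,q}(\ell_v)$ is defined in the same way. Matrices act on the index $\lambda$.

**Lemma 3.1** (i) *$\Psi^{\otimes d}$ characterizes one of our spaces if and only if $V=U^{\otimes d}$ and $V^*$ are bounded on the corresponding sequence space.*

(ii) *If $U$ is bounded on $f^{r_i}_{p,q}(\ell_q)$ for all $i$, then $V$ is bounded on $s^{\bar r}_{p,q}f$. If $U$ is bounded on $b^{r_i}_{p,q}(\ell_p)$ for all $i$, then $V$ is bounded on $s^{\bar r}_{p,q}b$. The same holds for $U^*$ and $V^*$.*

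**Proof.** (i) The synthesis operator $R$ of $\Psi_\circ^{\otimes d}$ is an isomorphism by Proposition A.1. Synthesis and analysis for $\Psi^{\otimes d}$ are $RV$ and $V^*R^{-1}$. Since $R$ maps finite sequences into $\mathcal S$, the condition is necessary. Conversely, the extensions of $V$ and $V^*$ are inverse to each other on $X\cap\ell_2$, and hence on $X$.

(ii) It suffices to treat $U\otimes I\otimes\dots\otimes I$. In the $f$-case fix $x_2,\dots,x_d$, use the assumption with $\nu=(\lambda_2,\dots,\lambda_d)$, and integrate the $p$-th power. In the $b$-case fix $j_2,\dots,j_d$, take $\nu=(k_2,\dots,k_d)$, and sum the $q$-th powers. $\square$

### 3.2 Besov spaces

**Proof of Theorem 2.2.** Put $(\tau a)_{j,k}=a_{j,k-2^{j_+}}$. This isometry of $b^r_{p,q}$ represents translation by $1$ in both bases, so it commutes with $U$ and $U^*$. For $a^1,\dots,a^m\in b^r_{p,q}$ we have
$$\lim_{n\to\infty}\Big\|\sum_{\nu=1}^m\tau^{\nu n}a^\nu\Big|b^r_{p,q}\Big\|=\|(a^\nu)_\nu|b^r_{p,q}(\ell_p)\| .$$
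Indeed, for finite sequences the supports are eventually disjoint, and the general case follows by density. Apply this to $(a^\nu)$ and to $(Ua^\nu)$ with $r=r_i$. We see that $U$ is bounded on $b^{r_i}_{p,q}(\ell_p)$, and the same argument works for $U^*$. Lemma 3.1 completes the proof. $\square$

### 3.3 The sufficient conditions

We need interpolation with an inner exponent which may be less than $1$.

**Lemma 3.2** *Let $1<p_i,q_i<\infty$ and $0<v_i<\infty$ for $i=0,1$. Let $0<\theta<1$ and $1/p=(1-\theta)/p_0+\theta/p_1$, and define $q,v$ likewise. A matrix which is bounded on both spaces $X_i=f^r_{p_i,q_i}(\ell_{v_i})$ is bounded on $X=f^r_{p,q}(\ell_v)$.*

**Proof.** We identify sequences with their step functions $g=(g_{j,\nu})$. Let $g$ be finite with $\|g|X\|=1$. Put
$$G_j=\|g_{j,\cdot}|\ell_v\|,\qquad G_{i,j}=G_j^{q/q_i}\|G|\ell_q\|^{p/p_i-q/q_i},\qquad g^i_{j,\nu}=(E_{j_+}G_{i,j})\Big(\frac{|g_{j,\nu}|}{G_j}\Big)^{v/v_i},$$
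with the value $0$ where $G_j=0$. By (A.1) we have $\|g^i|X_i\|\le C$. Hölder's inequality for $E_{j_+}$ gives $g=\beta\,(g^0)^{1-\theta}(g^1)^\theta$ with step functions $|\beta_{j,\nu}|\le1$.

Apply the matrix to $\beta\,(g^0)^{1-z}(g^1)^z$, keep an arbitrary finite set of entries, and call the result $h_z$. Then $\|h_z|X_i\|\le C$ for $\operatorname{Re}z=i$.

Let $0<\varepsilon<\min(1,v_0,v_1)$. We can write $\|h_\theta|X\|^\varepsilon=\int\sum_{j,\nu}|h_\theta|^\varepsilon\gamma$, where $\gamma\ge0$ is a simple function of norm one in the mixed-norm space with exponents $(p/\varepsilon)',(q/\varepsilon)',(v/\varepsilon)'$. The formulas above, without $E_{j_+}$, factor $\gamma=\gamma_0^{1-\theta}\gamma_1^\theta$ into elements of norm one of the corresponding endpoint spaces. The function
$$z\mapsto\int\sum_{j,\nu}|h_z|^\varepsilon\,\gamma_0^{1-\operatorname{Re}z}\gamma_1^{\operatorname{Re}z}$$
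is continuous, bounded and subharmonic on $0\le\operatorname{Re}z\le1$. By Hölder's inequality it is at most $C^\varepsilon$ on the boundary. Hence $\|h_\theta|X\|\le C$. $\square$

By (A.2), a matrix which is bounded on $f^r_{p,q}$, $1<p,q<\infty$, is bounded on $f^r_{p,q}(\ell_2)$. We use this in the next two proofs and write $x=1/p$, $y=1/q$.

**Proof of Theorem 2.3(i).** For all $1<t<\infty$ the matrices $U,U^*$ are bounded on $f^{r_i}_{t,2}(\ell_2)$ and, by Fubini's theorem, on $f^{r_i}_{t,t}(\ell_t)$. In the coordinates $(x,y)$, the set $\mathcal D_*$ is the open parallelogram with vertices $(0,0),(1,\frac12),(1,1),(0,\frac12)$. Its diagonals lie on $y=x$ and $y=\frac12$. Each of its points lies on a segment joining the two open diagonals. Thus Lemma 3.2 gives boundedness on $f^{r_i}_{p,q}(\ell_q)$, and Lemma 3.1 applies. $\square$

**Proof of Theorem 2.4(i).** *Step 1.* Test the boundedness of $U$ and $U^*$ on $b^r_{\sigma,\sigma}$, $r\in\mathbb R$, with unit vectors. It follows that for every $\alpha\in\mathbb R$ the matrix
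$$\big(2^{\alpha(j-j')}|U_{(j,k),(j',k')}|^\sigma\big)$$
has bounded row and column sums. By Schur's test it is bounded on $\ell_{t/\sigma}$ for $1<t<\infty$. For $v\ge\sigma$ we have
$$\|(Ua)_{\lambda,\cdot}|\ell_v\|^\sigma\le\sum_\mu|U_{\lambda,\mu}|^\sigma\|a_{\mu,\cdot}|\ell_v\|^\sigma .$$
Hence $U$, and likewise $U^*$, is bounded on $f^r_{t,t}(\ell_v)$ for all $r$, all $1<t<\infty$ and all $v\ge\sigma$.

*Step 2.* Let $(p,q)\in\mathcal D_\sigma$ and $q\le2$. Choose $\theta$ with
$$|x-y|<\theta<1,\qquad y-\tfrac12\le(1-\theta)(\tfrac1\sigma-\tfrac12).$$
Define $v$ by $y=(1-\theta)/v+\theta/2$. Then $\sigma\le v\le2$. The intervals $(0,1-\theta)$ and $(\max(x,y)-\theta,\min(x,y))$ have a common point $c$. Therefore the numbers
$$t=\frac{1-\theta}c,\qquad p_1=\frac\theta{x-c},\qquad q_1=\frac\theta{y-c}$$
belong to $(1,\infty)$. Lemma 3.2, applied to $f^r_{t,t}(\ell_v)$ and $f^r_{p_1,q_1}(\ell_2)$, shows that $U$ and $U^*$ are bounded on $f^r_{p,q}(\ell_q)$.

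For $q>2$ apply this to $f^{-r}_{p',q'}(\ell_{q'})$ and use duality. Lemma 3.1 gives the claim. $\square$

### 3.4 Convolutions acting on all levels

In this and the next subsection, sequences live on the levels $j\ge0$. For a kernel $h$ on $\mathbb Z$ put
$$(T_ha)_{j,k}=\sum_lh_{k-l}\,a_{j,l},\qquad \tilde h_k=h_{-k}.$$
The norm of $T_h$ on $f^r_{p,q}$ or $f^r_{p,q}(\ell_q)$ does not depend on $r$. We take $r=-1/2$ and write
$$\|a\|_{p,q}=\Big\|\Big(\sum_{j,\nu}|a_{j,\lfloor2^j\cdot\rfloor,\nu}|^q\Big)^{1/q}\Big|L_p\Big\|,\qquad [a,a^*]=\sum_{j,k,\nu}2^{-j}a_{j,k,\nu}\,a^*_{j,k,\nu}.$$
Then $|[a,a^*]|\le\|a\|_{p,q}\|a^*\|_{p',q'}$. We use three norms of $h$:

- $M_t(h)$ is the norm of convolution with $h$ on $\ell_t$;
- $N_{p,q}(h)$ is the norm of $T_h$ on scalar sequences;
- $\vec N_{p,q}(h)$ is the norm of $T_h$ on $\ell_q$-valued sequences.

All three are submultiplicative under convolution and invariant under $h\mapsto\tilde h$. We have $M_2\le M_p=M_{p'}\le N_{p,q}$. A step function $g$ shifted by $k$ steps is dominated by $(1+|k|)\mathcal Mg$. Hence (A.1) yields
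$$\vec N_{p,q}(h)\le C'_{p,q}\sum_k(1+|k|)|h_k|,\qquad 1<p,q<\infty. \tag{3.1}$$

For scalar sequences the size of the support enters only logarithmically. Estimates of this type go back to Carbery [2] and Seeger [14]. We need a version with two scales.

**Lemma 3.3** *Let $1<p,q<\infty$ and $\delta=|1/p-1/q|$. Let $t$ belong to the closed interval between $p$ and $q$, and let $1\le L_0\le L$ be integers. If $h$ is supported in a subinterval of $[-2^L,2^L]$ of length at most $2^{L_0}$, then*
$$N_{p,q}(h)\le C_{p,q}\big(M_q(h)+L_0^\delta M_p(h)+L^\delta M_t(h)\big).$$

**Proof.** The case $p=q$ is trivial. By duality we may assume $\varrho=p/q>1$.

*Step 1.* We use the following form of the Burkholder-Rosenthal inequality, cf. [1]. For finitely many nonnegative $X_j=E_jX_j\in L_\varrho$ and $m\ge1$,
$$\Big\|\sum_jX_j\Big\|_\varrho\lesssim\Big\|\sum_jE_{j-m}X_j\Big\|_\varrho+m^{1-1/\varrho}\Big(\sum_j\|X_j\|_\varrho^\varrho\Big)^{1/\varrho}. \tag{3.2}$$
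To prove it put $Z_j=\sum_{i\le j}X_i$ and $Z=\sum_iX_i$. Then
$$Z^\varrho\le\varrho\sum_jX_jZ_j^{\varrho-1}\lesssim\sum_jX_jZ_{j-m}^{\varrho-1}+\sum_jX_j(Z_j-Z_{j-m})^{\varrho-1}.$$
In the integral of the first sum we may replace $X_j$ by $E_{j-m}X_j$. That integral is thus at most $\|\sum E_{j-m}X_j\|_\varrho\|Z\|_\varrho^{\varrho-1}$. By the inequalities of Hölder and Young, the second sum is at most $m^{\varrho-1}\sum X_j^\varrho$. This gives (3.2).

*Step 2.* Let $a$ be a finite scalar sequence. Let $g_j$ and $\gamma_j$ be the step functions of $a$ and $T_ha$. Put $X_j=|\gamma_j|^q$ and $Y_j=E_{j-L_0}X_j$. Apply (3.2) to $(X_j)$ with $m=L_0$, and then to $(Y_j)$ with $m=L$. We obtain
$$\|T_ha\|_{p,q}^q\lesssim\Big\|\sum_jE_{j-L}X_j\Big\|_\varrho+L^{q\delta}\Big(\sum_j\|Y_j\|_\varrho^\varrho\Big)^{1/\varrho}+L_0^{q\delta}\Big(\sum_j\|X_j\|_\varrho^\varrho\Big)^{1/\varrho}.$$

Clearly $\|X_j\|_\varrho^\varrho\le M_p(h)^p\|g_j\|_p^p$. On a dyadic interval $I$ of length $2^{L_0-j}$, the function $\gamma_j$ depends only on the values of $g_j$ on an interval $I^*$ of length $2|I|$. These intervals cover $\mathbb R$ twice. Since $q\le t\le p$, we have on $I$
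$$Y_j^{1/q}\le\Big(\frac1{|I|}\int_I|\gamma_j|^t\Big)^{1/t}\le2M_t(h)\Big(\frac1{|I^*|}\int_{I^*}|g_j|^p\Big)^{1/p}.$$
Hence $\|Y_j\|_\varrho^\varrho\le2^pM_t(h)^p\|g_j\|_p^p$. Because $\sum_j\|g_j\|_p^p\le\|a\|_{p,q}^p$, this settles the last two terms.

If $I$ is dyadic of length $2^{L-j}$, then $\int_IX_j\le M_q(h)^q\int_{3I}|g_j|^q$. For $\omega\ge0$ it follows that
$$\int\omega\sum_jE_{j-L}X_j\le9M_q(h)^q\int\mathcal M\omega\sum_j|g_j|^q .$$
Since $\mathcal M$ is bounded on $L_{\varrho'}$, the first term is at most $CM_q(h)^q\|a\|_{p,q}^q$. $\square$

### 3.5 The building blocks

Let $\mathcal D$ be $\mathcal D_*$ or $\mathcal D_\sigma$. Put
$$\mathcal B=\{(p,q)\in(1,\infty)^2\setminus\mathcal D:\ q>2\},\qquad\Omega_n=[n',n]^2 .$$
By $\exp w$ we denote the exponential with respect to convolution.

**Proposition 3.4** *Let $n\ge3$, $0<\varepsilon<1/10$ and $\Gamma>0$. There are a finite, real, odd kernel $w$ and nonzero finite vector-valued sequences $a,a^*$ such that*

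(a) *$N_{p,q}(w)\le C_{p,q}\,\varepsilon$ on $\Omega_n$, with the constant of Lemma 3.3;*

(b) *$|[T_{\exp w}a,a^*]|\ge\Gamma\,\|a\|_{p,q}\|a^*\|_{p',q'}$ on $\Omega_n\cap\mathcal B$;*

(c) *$\|w|\ell_\sigma\|^\sigma\le2\varepsilon^\sigma$ if $\mathcal D=\mathcal D_\sigma$.*

**Proof for $\mathcal D=\mathcal D_*$.** Here $\mathcal B=\{q\ge2p\}$. Finite groups carry the uniform probability measure.

*Step 1. An operator on a finite group.* Let $K=4^\ell$, $\mathbb H=\mathbb Z_2^{2\ell}$ and $\chi(z)=(-1)^{z_1z_2+\dots+z_{2\ell-1}z_{2\ell}}$. Define
$$Qg(z)=\frac1K\sum_{z'\in\mathbb H}\chi(z-z')g(z').$$
The function $z'\mapsto\chi(z-z')\chi(z')$ equals $\chi(z)$ times a character, which is trivial only for $z=0$. Therefore $Q\chi=\mathbf 1_{\{0\}}$ and $Q^*Q=Q^2=K^{-1}I$. Since $Q$ is a contraction on $L_\infty$, its norm on $L_n$ is at most $K^{-1/n}$.

Let $\mathbb G=\mathbb H\times\mathbb H^{\mathbb H\times\mathbb H}$. We write its elements as $(z,\omega)$ with $\omega=(\omega_{\alpha\beta})_{\alpha,\beta\in\mathbb H}$. Put
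$$P_{\alpha\beta}f=\mathbb E(f\,|\,z,\omega_{\alpha\beta})-\mathbb E(f\,|\,z),$$
and let $Q_{\alpha\beta}$ be $Q$ acting in the variable $\omega_{\alpha\beta}$. The operator
$$Tf(z,\omega)=\sum_{\alpha,\beta\in\mathbb H}(Q_{\alpha\beta}P_{\alpha\beta}f)(z-\alpha,\omega)$$
is a convolution on $\mathbb G$ with a real kernel. We claim that
$$\|Tf\|_n\le c_nK^{-1/n}\|f\|_n . \tag{3.3}$$

For fixed $z$ the summands are independent functions of $\omega$ with mean zero. Put $\phi_\alpha(z)=\sum_\beta\mathbb E_\omega|P_{\alpha\beta}f(z,\omega)|^2$. Rosenthal's inequality (A.3) gives, with a constant depending only on $n$,
$$\|Tf\|_n^n\lesssim K^{-1}\sum_{\alpha,\beta}\|P_{\alpha\beta}f\|_n^n+K^{-n/2}\,\mathbb E_z\Big(\sum_\alpha\phi_\alpha(z-\alpha)\Big)^{n/2}.$$
The first sum is at most $2^n\|f\|_n^n$, by interpolation between Bessel's inequality and the trivial $L_\infty$-estimate. By Hölder's inequality and Bessel's inequality, the last expectation is at most
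$$K^{n/2-1}\,\mathbb E_z\sum_\alpha\phi_\alpha(z)^{n/2}\le K^{n/2-1}\,\mathbb E_z\Big(\sum_\alpha\phi_\alpha(z)\Big)^{n/2}\le K^{n/2-1}\|f\|_n^n .$$
This proves (3.3). We fix $K\ge4$ with $c_nK^{-1/n}\le1/12$.

*Step 2. Test functions.* Define a function with $K^2$ components by
$$\Phi_{\alpha\beta}(z,\omega)=\mathbf 1_{\{z=0\}}\,\chi(\omega_{\alpha\beta}).$$
Then $\|\Phi|L_p(\ell_q)\|=K^{2/q-1/p}\le1$ on $\mathcal B$, and
$$T\Phi_{\alpha\beta}=\mathbf 1_{\{z=\alpha\}}\big(\mathbf 1_{\{\omega_{\alpha\beta}=0\}}-1/K\big).$$
Fix an ordering of $\mathbb H$. Let $\Phi^*_{\alpha\beta}(z,\omega)=1$ if $z=\alpha$ and $\beta$ is the first index with $\omega_{\alpha\beta}=0$. Otherwise let $\Phi^*_{\alpha\beta}(z,\omega)=0$. At each point at most one component is nonzero, so $\|\Phi^*|L_{p'}(\ell_{q'})\|\le1$. Moreover,
$$\mathbb E\sum_{\alpha,\beta}T\Phi_{\alpha\beta}\cdot\Phi^*_{\alpha\beta}=\Big(1-\frac1K\Big)\Big(1-\Big(1-\frac1K\Big)^K\Big)>\frac25 .$$

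*Step 3. Passage to a lattice.* We use the extension device of Jodeit [7]. Write $\mathbb G=\mathbb Z_2^D$ and $Tf=\sum_{g\in\mathbb G}k(g)f(\cdot-g)$. Put
$$h^0(\xi)=6\,k(\xi\bmod2)\prod_{i=1}^D\Big(1-\frac{|\xi_i|}2\Big)_+,\qquad\xi\in\mathbb Z^D .$$
Tile $\mathbb Z^D$ by the $2\mathbb Z^D$-translates of $\zeta+\{0,1\}^D$. Identify each tile with $\mathbb G$ by reduction mod $2$, and apply $6T$ on it. The average of these operators over $\zeta\in\{0,1\}^D$ is convolution with $h^0$. Hence $M_n(h^0)\le1/2$. By duality and interpolation, $M_t(h^0)\le1/2$ for $n'\le t\le n$.

On $2$-periodic functions, convolution with $h^0$ acts as $6T$. Let $\Phi_0$ and $\Phi_0^*$ be the restrictions to $[0,2R)^D$ of the periodic extensions of $\Phi$ and $(2R)^{-D}\Phi^*$. The contribution of the boundary of this cube to the pairing tends to zero as $R\to\infty$. So we can fix an integer $R$ such that
$$\langle h^0*\Phi_0,\Phi_0^*\rangle\ge2,\qquad\|\Phi_0|\ell_p(\ell_q)\|\,\|\Phi_0^*|\ell_{p'}(\ell_{q'})\|\le1\quad\text{on }\mathcal B .$$

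*Step 4. Tensor powers.* Take the $m$-th tensor powers of $h^0,\Phi_0,\Phi_0^*$, and push them forward to $\mathbb Z$ by
$$\pi(\xi)=\sum_{i=1}^{Dm}\xi_i\,(2R+2)^{i-1}.$$
Call the results $h_m,\Phi_m,\Phi_m^*$. They are supported in $(-\rho,\rho)$, where $\rho=(2R+2)^{Dm}$.

The push-forward does not increase convolution norms. To see this, write $\mathbb Z^{Dm}=\mathbb Z\oplus\ker\pi$ and test with products of a function on $\mathbb Z$ and the characteristic function of a large cube in $\ker\pi$. Further, $\pi$ is injective on $[-1,2R]^{Dm}$, so it preserves the pairing and the norms of the test functions. Thus
$$M_t(h_m)\le2^{-m}\quad(n'\le t\le n),\qquad\langle h_m*\Phi_m,\Phi^*_m\rangle\ge2^m .$$

Put $h=h_m(\cdot-2\rho)$ and $w^0=h-\tilde h$. Let $a=\Phi_m$ and $a^*=\Phi_m^*(\cdot-2\rho)$, both placed on level $0$. The supports of $T_{\tilde h}a$ and $a^*$ are disjoint. Hence
$$[T_{w^0}a,a^*]\ge2^m,\qquad\|a\|_{p,q}\|a^*\|_{p',q'}\le1\quad\text{on }\mathcal B .$$
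Lemma 3.3 with $L_0=L=O(m)$ gives $N_{p,q}(w^0)\le C_{p,q}\,c\,m2^{-m}$ on $\Omega_n$. Here $c$ is independent of $m,p,q$.

*Step 5. Exponentiation.* Fix an integer $k_0\ge1$ with $2^{k_0}\ge\|\Phi_0\|_2\|\Phi_0^*\|_2$. For $k>k_0$ we have
$$|[T_{w^0}^ka,a^*]|\le M_2(w^0)^k\,2^{mk_0}\le2^{(1-m)k}\,2^{mk_0}\le2^k .$$
So on $[0,1]$ the function $\tau\mapsto[T_{\exp(\tau w^0)}a,a^*]$ differs by at most $e^2$ from a polynomial of degree at most $k_0$ whose linear coefficient is at least $2^m$. All norms on the space of polynomials of degree at most $k_0$ are equivalent. Hence there is $\tau\in[0,1]$ with
$$|[T_{\exp(\tau w^0)}a,a^*]|\ge c(k_0)\,2^m-e^2,\qquad c(k_0)>0 .$$
For large $m$ the kernel $w=\tau w^0$ satisfies (a) and (b). $\square$

**Proof for $\mathcal D=\mathcal D_\sigma$.** Put $\kappa=1/\sigma-1/2\ge1/2$, $\eta=1/(2n)$ and $K=2^m$.

*Step 1. The kernel.* The Rudin-Shapiro sequence [13] is a function $\chi:\{0,\dots,K-1\}\to\{\pm1\}$ with $M_2(\chi)\le\sqrt{2K}$. We extend it by zero and put
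$$J=\lceil K^{\kappa+\eta}\rceil,\qquad h=K^{-1/\sigma}\chi(\cdot-2^{2J}),\qquad w=\varepsilon(h-\tilde h).$$
Let $m$ be so large that $m\le J$. Since $\|h|\ell_\sigma\|=1$, (c) holds. We have $\mu:=\|h|\ell_1\|=K^{1/2-\kappa}\le1$, and interpolation gives
$$M_t(h)\le2K^{-\kappa+|1/t-1/2|}.$$

Let $(p,q)\in\Omega_n$ and $\delta=|1/p-1/q|$. Then $M_p(h)$ and $M_q(h)$ are at most $2K^{-1/n}$. Let $t$ be the point between $p$ and $q$ which is closest to $2$. If $t=2$, then $\delta\le1-2/n$. Otherwise $\delta+|1/t-1/2|\le1/2-1/n$. In both cases $\delta+2|1/t-1/2|\le1-2/n$, and therefore
$$(\kappa+\eta)\delta-\kappa+\Big|\frac1t-\frac12\Big|\le\eta-\frac{1-\delta}2+\Big|\frac1t-\frac12\Big|\le-\eta .$$
Lemma 3.3 with $L_0=m$ and $L=2J+1$ yields $N_{p,q}(h)\le C_{p,q}\,c\,mK^{-\eta}$ with an absolute constant $c$. Thus (a) holds for large $m$.

*Step 2. Test sequences.* For $J<j\le2J$ and $0\le\nu<2^j$ put
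$$a_{j,k,\nu}=\chi(\nu-k),\qquad a^*_{j,k,\nu}=\mathbf 1_{\{k=\nu+2^{2J}\}} .$$
All other entries are zero. The step functions of $a$ are supported in $[-1,1]$, with at most $K$ nonzero components at each point and level. Those of $a^*$ live on the disjoint intervals $[2^{2J-j},2^{2J-j}+1)$. Hence
$$\|a\|_{p,q}\le2(JK)^{1/q},\qquad\|a^*\|_{p',q'}=J^{1/p'} .$$
A direct calculation gives $[T_ha,a^*]=\mu J$. By disjointness of supports, $[a,a^*]=[T_{\tilde h}a,a^*]=0$. Since $|a_{j,k,\nu}|\le1$, we also have $|[T_w^ka,a^*]|\le(2\varepsilon\mu)^kJ$. Consequently
$$[T_{\exp w}a,a^*]\ge\big(\varepsilon\mu-(2\varepsilon\mu)^2\big)J\ge\varepsilon\mu J/2 .$$

Let $(p,q)\in\Omega_n\cap\mathcal B$. Since $\mathcal D_1\subset\mathcal D_\sigma$, we have $q\ge3p$, and so $\delta=1/p-1/q\ge2/n$. The condition $(p,q)\notin\mathcal D_\sigma$ reads $1/2-1/q\ge\kappa(1-\delta)$. We conclude that
$$\frac{[T_{\exp w}a,a^*]}{\|a\|_{p,q}\|a^*\|_{p',q'}}\ge\frac\varepsilon4J^\delta K^{1/2-\kappa-1/q}\ge\frac\varepsilon4K^{\eta\delta}\ge\frac\varepsilon4K^{1/n^2}.$$
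This exceeds $\Gamma$ for large $m$. $\square$

### 3.6 Construction of the wavelets

**Proof of Theorems 2.3(ii) and 2.4(ii).** *Step 1. One kernel for all parameters.* We apply Proposition 3.4 successively for $n=3,4,\dots$ and obtain $w_n,a_n,a_n^*$. At stage $n$ we put
$$W_n=\sum_{i<n}w_i,\qquad A_n=1+\sum_k(1+|k|)|W_n(k)|,\qquad\Gamma_n=e^{nA_n}.$$
We choose $\varepsilon_n\le2^{-n-1}$ decreasing so fast that for every $n$
$$\big|[T_{\exp(\sum_{i\ge n}w_i)}a_n,a_n^*]\big|\ge\tfrac12\big|[T_{\exp w_n}a_n,a^*_n]\big| . \tag{3.4}$$
This is possible because the pairing depends continuously on the kernel in the norm $M_2$, and $M_2(w_i)\le C_{2,2}\varepsilon_i$. Each stage therefore only imposes upper bounds on the later $\varepsilon_i$.

Put $W=\sum_nw_n$ and $u=\exp W$. By (a) the series converges in each of the Banach algebras defined by $N_{p,q}$. Hence
$$M_p(u)\le N_{p,q}(u)<\infty,\qquad1<p,q<\infty . \tag{3.5}$$
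Since $W$ is real and odd, $u$ is real and its Fourier series has modulus one. If $\mathcal D=\mathcal D_\sigma$, then (c) gives $W\in\ell_\sigma$. As $\ell_\sigma$ is a $\sigma$-normed convolution algebra, $u\in\ell_\sigma$ in this case.

Let $(p,q)\in\mathcal B$. For all large $n$, (b), (3.4) and (3.1) imply
$$\tfrac12e^{nA_n}\le\vec N_{p,q}\big(\exp(-W_n)*u\big)\le e^{C'_{p,q}A_n}\,\vec N_{p,q}(u).$$
Therefore
$$\vec N_{p,q}(u)=\infty\qquad\text{for all }(p,q)\in\mathcal B . \tag{3.6}$$

*Step 2. The wavelet.* Define
$$\varphi=\varphi^\circ,\qquad\psi=\sum_ku_k\,\psi^\circ(\cdot-k).$$
These functions are real-valued and band-limited. The associated matrix $U$ is the identity on level $-1$ and equals $T_u$ on the levels $j\ge0$. It is unitary, so $\Psi$ is a wavelet basis. The matrix $U^*$ has the same form with $\tilde u$.

By (3.5) and Lemma 3.1(i), $\Psi$ characterizes all $F^r_{p,q}(\mathbb R)$ and $B^r_{p,q}(\mathbb R)$ with $1<p,q<\infty$. If $u\in\ell_\sigma$, it also characterizes all $B^r_{\sigma,\sigma}(\mathbb R)$, and $\psi\in L_\sigma(\mathbb R)$.

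*Step 3. Reduction to $q>2$.* Assume that $\Psi^{\otimes d}$ is an unconditional basis of $S^{\bar r}_{p,q}F(\mathbb R^d)$, where $d\ge2$ and $(p,q)\notin\mathcal D$. By Proposition A.1, the columns of $V=U^{\otimes d}$ form an unconditional basis of the reflexive space $X=s^{\bar r}_{p,q}f$.

The norm of an elementary tensor is the product of the norms of its factors. Hence the columns also belong to $X'=s^{-\bar r}_{p',q'}f$. By orthonormality they are their own biorthogonal functionals, so they form an unconditional basis of $X'$ too. We may thus assume $(p,q)\in\mathcal B$.

*Step 4. Removing the other variables.* Let $\beta^i$ be the sequence with the value $2^{-i(r_2+1/2)}$ at $(i,k)$ for $0\le k<2^i$, and with the value zero elsewhere. Its step function in $f^{r_2}_{p,q}$ is $\mathbf 1_{[0,1)}$. We have
$$\|U\beta^i-\beta^i|f^{r_2}_{p,q}\|=2^{-i/p}\,\|u*\mathbf 1_{[0,2^i)}-\mathbf 1_{[0,2^i)}|\ell_p\|\longrightarrow0\qquad(i\to\infty).$$
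Indeed, this holds for every summable kernel with sum $1$, and $u$ is the $M_p$-limit of the kernels $\exp W_n$, which are of this kind.

Let $a=(a^\nu)_{\nu=1}^m$ be a family of finite sequences on the levels $j\ge0$. Let $e$ be the unit vector at $(-1,0)$, so that $Ue=e$. Put
$$c^i=\sum_{\nu=1}^ma^\nu\otimes\beta^{i+\nu}\otimes e\otimes\dots\otimes e .$$
Then
$$\lim_{i\to\infty}\|Vc^i|X\|=2^{-(r_3+\dots+r_d)}\,\|T_ua|f^{r_1}_{p,q}(\ell_q)\| .$$
The sequences $\beta^{i+\nu}$ have disjoint supports. Hence arbitrary sign changes $\epsilon=(\epsilon_{\lambda,\nu})$ of $a$ are sign changes of $c^i$. Unconditionality now gives, after removal of the level weights,
$$\|T_ua\|_{p,q}\le C\,\|T_u(\epsilon a)\|_{p,q},$$
with $C$ independent of $m$, $a$ and $\epsilon$.

*Step 5. Conclusion.* Put $\alpha_\lambda=\|a_{\lambda,\cdot}|\ell_q\|$ and $u^2=(u_k^2)_k$. We average over the signs and use (A.2). Then we apply Minkowski's inequality in $\ell_{q/2}$, which is allowed since $q>2$. Finally we use (A.2) again, for scalar sequences. This gives
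$$\|T_ua\|_{p,q}\lesssim\big\|(T_{u^2}|a|^2)^{1/2}\big\|_{p,q}\le\big\|(T_{u^2}\alpha^2)^{1/2}\big\|_{p,q}\lesssim\mathbb E\,\|T_u(\epsilon\alpha)\|_{p,q}\le N_{p,q}(u)\,\|a\|_{p,q}.$$
By (3.5) this contradicts (3.6). $\square$

**Proof of Corollary 2.5.** Take the kernel $u$ constructed for $\mathcal D_*$. The proof of Theorem 2.3(i), restricted to one level, gives boundedness on $\ell_p(\mathbb Z,\ell_q)$ for $(p,q)\in\mathcal D_*$. The test sequences $a_n,a_n^*$ live on level $0$. Hence the proof of (3.6) shows that the norm on $\ell_p(\mathbb Z,\ell_q)$ is infinite for $q\ge2p$. The case $q'\ge2p'$ follows by duality. $\square$

## A Appendix - Distribution spaces and standard tools

### A.1 Three inequalities

Let $1<p,q<\infty$. The Fefferman-Stein inequality [4], iterated if $d>1$, states that
$$\|(\mathcal Mg_j)|L_p(\ell_q)\|\lesssim\|(g_j)|L_p(\ell_q)\| . \tag{A.1}$$
It shows that averaging is a bounded projection of $L_p(\ell_q)$ onto the step functions of Definition 2.1. Consequently $s^{\bar r}_{p,q}f$ and $f^r_{p,q}(\ell_q)$ are reflexive. Their duals are $s^{-\bar r}_{p',q'}f$ and $f^{-r}_{p',q'}(\ell_{q'})$, with equivalent norms.

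For $g^i\in L_p(\ell_q)$ and independent random signs $\epsilon_i$, the Khintchine-Maurey inequality [8, Thm. 1.d.6] reads
$$\mathbb E\Big\|\sum_i\epsilon_ig^i\Big|L_p(\ell_q)\Big\|\asymp\Big\|\Big(\sum_i|g^i|^2\Big)^{1/2}\Big|L_p(\ell_q)\Big\| . \tag{A.2}$$

For independent random variables $\xi_i$ with mean zero and $n\ge2$, Rosenthal's inequality [11] reads
$$\mathbb E\Big|\sum_i\xi_i\Big|^n\le C_n\Big(\sum_i\mathbb E|\xi_i|^n+\Big(\sum_i\mathbb E|\xi_i|^2\Big)^{n/2}\Big). \tag{A.3}$$

### A.2 Spaces of dominating mixed smoothness

Let $(\phi_\ell)_{\ell\ge0}$ be a smooth dyadic resolution of unity on $\mathbb R$. Let $\Delta_{\bar\ell}$ be the Fourier multiplier with symbol $\phi_{\ell_1}\otimes\dots\otimes\phi_{\ell_d}$. For $0<p,q<\infty$, the spaces $S^{\bar r}_{p,q}B(\mathbb R^d)$ and $S^{\bar r}_{p,q}F(\mathbb R^d)$ consist of all $f\in\mathcal S'(\mathbb R^d)$ for which $(2^{\bar\ell\cdot\bar r}\Delta_{\bar\ell}f)_{\bar\ell}$ belongs to $\ell_q(L_p)$ and $L_p(\ell_q)$, respectively. For $d=1$ these are $B^r_{p,q}(\mathbb R)$ and $F^r_{p,q}(\mathbb R)$.

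The next fact is standard, compare [5,10,17]. We recall the argument.

**Proposition A.1** *Meyer's system $\Psi_\circ^{\otimes d}$ characterizes all these spaces. The inverse isomorphism is $f\mapsto(\langle f,\psi^\circ_{\bar j,\bar k}\rangle)$ on the whole space.*

**Proof.** By the supports of the Fourier transforms, $\Delta_{\bar\ell}$ and the level $\bar j$ interact only if $|\bar\ell-\bar j|_\infty\le c$. Let $0<\varepsilon<\min(1,p,q)$ and $\mathcal M_\varepsilon g=(\mathcal M|g|^\varepsilon)^{1/\varepsilon}$. For such $\bar\ell,\bar j$ we have
$$\sum_{\bar k}|\langle\Delta_{\bar\ell}f,\psi^\circ_{\bar j,\bar k}\rangle|\,\mathcal X_{\bar j,\bar k}\lesssim\mathcal M_\varepsilon(\Delta_{\bar\ell}f),\qquad\Big|\Delta_{\bar\ell}\sum_{\bar k}a_{\bar k}\psi^\circ_{\bar j,\bar k}\Big|\lesssim\mathcal M_\varepsilon\Big(\sum_{\bar k}a_{\bar k}\mathcal X_{\bar j,\bar k}\Big).$$
After rescaling each variable to unit scale, both estimates follow from rapid decay and the bound
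$$|g(y)|\lesssim(1+|x-y|)^{d/\varepsilon}\mathcal M_\varepsilon g(x).$$
This bound is obvious for functions which are constant on the unit cubes of $\mathbb Z^d$. For functions with spectrum in a fixed ball it is Peetre's inequality [16, 1.3.1].

The maximal theorem and (A.1) now show that analysis and synthesis are bounded. Analysis is a left inverse of synthesis by orthonormality. It is injective on $\mathcal S'$, because the Meyer expansion of a Schwartz function converges in $\mathcal S$. Hence both maps are isomorphisms. $\square$
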